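\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
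\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Gaussian limits and extremes of log-determinants\\ for smooth random matrices with dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real symmetric ($\beta=1$) and complex Hermitian ($\beta=2$) random matrices whose log-density has Hessian $O(N)$ and whose law satisfies a Poincar\'e inequality with constant $O(1/N)$. No independence, decay of correlations or invariance is assumed. Throughout the bulk of the limiting spectrum, we prove that the centered log-determinant and eigenvalue counting function obey a central limit theorem with universal logarithmic covariance. Their rescalings on scales $N^{-1+c}\le\eta\ll1$ converge in every negative Sobolev space. The maxima of the centered log-determinant, and of $\pi$ times the centered counting function, are $\sqrt{2/\beta}\log N$ to leading order. These results extend to multi-matrix models with a uniformly convex polynomial potential, with no smallness condition on the interaction.
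\end{abstract}

\section{Introduction}

Let $H=H_N$ be an $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) random matrix with eigenvalues $\lambda_1\le\dots\le\lambda_N$. The fluctuations of its spectrum on all scales are recorded by the two fields
\begin{align*}
L_N(E)&=\log|\det(H-E)|-\E\log|\det(H-E)|,\\
\fn_N(E)&=\#\{j:\lambda_j\le E\}-\E\,\#\{j:\lambda_j\le E\}.
\end{align*}
For the classical ensembles these behave like Gaussian log-correlated fields, in three different senses.

First, they converge as random distributions. This was shown for the log-determinant of the GUE in \cite{FKS16}. Cipolloni and Lopatto \cite{CL26} recently obtained convergence of both fields in $H^{-s}$, for all $s>0$, for smooth Wigner matrices, using the variance bounds of \cite{LS22}. Second, their values at fixed energies are asymptotically Gaussian with variance of order $\log N$. This is known for the GUE, Wigner matrices and $\beta$-ensembles \cite{Gus05,TV12,BM19,BMP22}, and for the counting function of Wigner-type matrices \cite{LLS24}. Third, their maxima are predicted by the theory of log-correlated extremes \cite{FHK12,FS16}. The leading order was established for unitarily invariant ensembles in \cite{LP19,CFLW21}, and for Wigner matrices and $\beta$-ensembles in \cite{BLZ25}.

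All of these works use either independent entries or an explicit formula for the joint law of the eigenvalues. Less is known when both are absent. For matrices with summable correlations there is a local law \cite{EKS19}. Erd\H os and Lee \cite{EL26} proved a mesoscopic central limit theorem for $C^2$ test functions when, in addition, each entry depends on at most $N^{1/2-c}$ others. For multi-matrix models with weak interaction, there is a central limit theorem for polynomials \cite{GM07} and universality of local statistics \cite{FG16}.

We show that smoothness of the law, together with a Poincar\'e inequality, is enough to produce log-correlated behavior in all three senses, with the constants of the Gaussian ensembles. In this generality the fluctuations on the global scale need not be Gaussian. The Sobolev statement therefore consists of tightness on the global scale and a universal Gaussian limit on mesoscopic scales. Our results concern the bulk of the spectrum, and we determine the maxima to leading order only.

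The proof has two ingredients. The first is to realize $H$ as the endpoint of the matrix martingale $A_u=\E[H\mid H+W_u]$, where $W$ is a matrix Brownian motion and $u$ decreases to $0$. This is the F\"ollmer process, or stochastic localization; see \cite{Fol85,Eld13,BBD24}, and \cite{MS24} for the use of its derivative flow. The Hessian bound makes the diffusion coefficient of $A_u$ equal to the identity up to $O(u)$. Thus $H$ is the endpoint of a perturbed Dyson Brownian motion, and we can use the method of characteristics \cite{HL19,SW19,Bou22}, as was done for the log-determinant of Wigner matrices in \cite{LS22,BLZ25}.

This alone does not suffice. Over a time $u$ the perturbation adds a drift of order $Nu^2$ to the log-determinant, and we have no formula for that drift. The second ingredient is to apply the method of characteristics to the \emph{gradient} of the conditional expectation of the log-determinant. For the gradient the perturbation is integrable, and the unknown drift is absorbed in the centering. This represents the centered log-determinant as a stochastic integral whose bracket is deterministic up to $O(1)$. All our theorems follow from that representation.

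\subsection*{Notations and conventions}

Let $\cH$ be the real vector space of symmetric or Hermitian $N\times N$ matrices, with inner product $\Tr XY$. Gradients and Hessians refer to this inner product, and linear operators on $\cH$ are extended complex linearly. We write
\[
\av X=N^{-1}\Tr X,\qquad \|X\|_F^2=\Tr X^*X,\qquad \|X\|_{\hs}^2=\av{X^*X},\qquad \theta=\frac{\beta N}2,\qquad\kappa=\frac2\beta-1 .
\]
The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the norm of $L^p(\Pbb)$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $N$, which is always large.

As in \cite{CL26}, for a compact interval $I$ we use the norm $\|f\|^2_{H^{-s}(I)}=\sum_k(1+\mu_k)^{-s}|\int_I fe_k|^2$, where $(e_k,\mu_k)$ are the Dirichlet eigenfunctions and eigenvalues of $I$.

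\section{Main Results}

Let $\nu_N=\E\,N^{-1}\sum_j\delta_{\lambda_j}$ be the mean spectral measure.

\begin{assumption}\label{ass}
There is a constant $\Lambda\ge1$, independent of $N$, such that the following hold.
\begin{itemize}
\item[(i)] The matrix $H$ has density proportional to $e^{-\theta V}$ on $\cH$, where $V=V_N$ is $C^2$ and $\|\nabla^2V\|\le\Lambda$ everywhere.
\item[(ii)] For every Lipschitz $F\colon\cH\to\R$, we have $\Var F(H)\le\Lambda N^{-1}\E\|\nabla F(H)\|_F^2$.
\item[(iii)] The measures $\nu_N$ converge weakly to a probability measure $\nu$.
\end{itemize}
\end{assumption}

The GOE and GUE correspond to $V=\frac12\Tr H^2$. Condition (iii) only serves to define the bulk, and it holds along subsequences if $(\nu_N)$ is tight. Conditions (i) and (ii) hold whenever $c\le\nabla^2V\le C$. This includes every Gaussian matrix whose covariance operator lies between $c/N$ and $C/N$, with any mean. They also hold if the real coordinates of $\sqrt NH$ are independent, with uniformly bounded Poincar\'e constants and log-densities whose second derivatives are uniformly bounded. Our class neither contains nor is contained in those of \cite{CL26} and \cite{EL26}.

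\begin{proposition}\label{prop:density}
Under Assumption~\ref{ass}, the measure $\nu$ has a bounded continuous density $\rho$.
\end{proposition}

We call the open set $\{\rho>0\}$ the \emph{bulk}. It carries all the mass of $\nu$. From now on $I$ is a compact interval of positive length in the bulk. We begin with the values of the fields at given energies.

\begin{theorem}\label{thm:clt}
Let Assumption~\ref{ass} hold. Uniformly in $E,E'\in I$, both $\E[L_N(E)L_N(E')]$ and $\pi^2\E[\fn_N(E)\fn_N(E')]$ equal
\[
-\frac1\beta\log\Big(|E-E'|+\frac1N\Big)+O\big((\log N)^{3/4}\big).
\]
Further, let $E_1,\dots,E_k\in I$ depend on $N$ in such a way that $-\log(|E_i-E_j|+N^{-1})/\log N\to b_{ij}$. Then
\[
\sqrt{\frac\beta{\log N}}\,\big(L_N(E_j)\big)_{j\le k}
\qquad\text{and}\qquad
\sqrt{\frac\beta{\log N}}\,\big(\pi\fn_N(E_j)\big)_{j\le k}
\]
converge jointly in law to two independent centered Gaussian vectors with covariance $(b_{ij})$.
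\end{theorem}

The next theorem describes the extremes, and gives eigenvalue rigidity with the optimal constant. Define $\gamma_k$ by $\nu_N((-\infty,\gamma_k])=k/N$.

\begin{theorem}\label{thm:max}
Let Assumption~\ref{ass} hold. With probability tending to one, each of
\[
\sup_{E\in I}L_N(E),\qquad \sup_{E\in I}\pi\fn_N(E),\qquad\sup_{E\in I}\big(-\pi\fn_N(E)\big)
\]
differs from $\sqrt{2/\beta}\,\log N$ by at most $(\log N)^{3/4}$. Moreover, in probability,
\[
\max_{k:\gamma_k\in I}\frac{\pi N\rho(\gamma_k)\,|\lambda_k-\gamma_k|}{\log N}\longrightarrow\sqrt{\frac2\beta}.
\]
\end{theorem}

The constants agree with those found for Wigner matrices in \cite{BLZ25}. Theorems~\ref{thm:clt} and~\ref{thm:max} are proved in Sections~\ref{s:clt} and~\ref{s:max}.

For Sobolev convergence we combine the two fields. Using the principal logarithm, set
\[
\Phi(z)=\Tr\log(H-z),\qquad \Psi_N(z)=\Phi(z)-\E\Phi(z),\qquad z\in\C_+ .
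\]
The boundary value of $\Psi_N$ is $\Psi_N(E)=L_N(E)-i\pi\fn_N(E)$. Let $\Psi$ be the centered Gaussian holomorphic function on $\C_+$ with
\begin{equation}\label{eq:limit}
\E\,\Psi(\xi)\overline{\Psi(\xi')}=\frac2\beta\Big(\log(\xi+i)+\log(i-\bar\xi')-\log(\xi-\bar\xi')-\log 2i\Big),\qquad \E\,\Psi(\xi)\Psi(\xi')=0 .
\end{equation}
The real and imaginary parts of its boundary value are random distributions. Each has covariance kernel $-\beta^{-1}\log|x-x'|$ on test functions of integral zero.

\begin{theorem}\label{thm:sob}
Let Assumption~\ref{ass} hold and fix $s>0$.
\begin{itemize}
\item[(a)] We have $\sup_N\E\|\Psi_N\|^2_{H^{-s}(I)}<\infty$, and $(\Psi_N)$ is tight in $H^{-s}(I)$. The real and imaginary parts of any subsequential limit have covariance kernels $-\beta^{-1}\log|E-E'|+O(1)$. If the finite-dimensional laws of $\Psi_N$ on $\C_+$ converge, then $\Psi_N$ converges in law in $H^{-s}(I)$.
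\item[(b)] Let $E_N\in I$, and let $\eta_N\to0$ with $\eta_N\ge N^{-1+c}$ for some $c>0$. For every compact interval $I'$, the field $x\mapsto\Psi_N(E_N+\eta_Nx)-\Psi_N(E_N+i\eta_N)$ converges in law to $\Psi$ in $H^{-s}(I')$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{s:sob}. The limits in (a) need not be Gaussian. For an example, add to a GOE matrix an independent multiple of the identity that is uniform on $[-1/N,1/N]$.

Finally, let $P$ be a self-adjoint noncommutative polynomial in $d$ variables. We call $P$ \emph{uniformly convex} if there is $c>0$ such that, for every $N$, the Hessian of $\Tr P$ on $d$-tuples of Hermitian matrices is at least $c$.

\begin{corollary}\label{cor:multi}
Let $(X_1,\dots,X_d)$ be Hermitian matrices with density proportional to $e^{-N\Tr P}$, where $P$ is uniformly convex, and let $H=X_1$. Then $(\nu_N)$ is tight. Along any subsequence on which it converges, Proposition~\ref{prop:density} and Theorems~\ref{thm:clt}--\ref{thm:sob} hold with $\beta=2$.

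If $P$ is also a small perturbation of $\frac12\sum_jX_j^2$, as in \cite[Theorem~1.3]{GM07}, then no subsequence is needed, and $\Psi_N$ converges in $H^{-s}(I)$ to a Gaussian log-correlated field for every $s>0$.
\end{corollary}

\section{Preliminary Results}

Section~\ref{s:background} contains two general lemmas. Section~\ref{s:martingale} introduces the matrix martingale.

\subsection{Analytic and probabilistic background}\label{s:background}

A Poincar\'e inequality with constant $O(1/N)$ has two standard consequences (see \cite{BGL14}):
\begin{equation}\label{eq:conc}
\Pbb\Big(|F-\E F|>\frac{r\sup\|\nabla F\|_F}{\sqrt N}\Big)\le Ce^{-cr},\qquad
\|F-\E F\|_p\le C_p\big\|\,\|\nabla F\|_{\hs}\big\|_p\quad(p\ge2).
\end{equation}
Let $G$ be the resolvent of any Hermitian matrix at $E+iy$, and let $g=\av G$. Then $y\Im g$ increases with $y$, and
\begin{equation}\label{eq:elem}
|g'|\le\av{|G|^2}=\frac{\Im g}y,\qquad \av{|G|}\lesssim1+\int_y^1\Im g(E+ix)\frac{dx}x\quad(y\le1).
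\end{equation}
The last bound follows from $\int_y^\infty(\lambda^2+x^2)^{-1}dx\ge(|\lambda|+y)^{-1}$.

\begin{lemma}\label{lem:sob}
Let $f_N$ be random holomorphic functions on $\C_+$ such that almost surely $f_N(\cdot+iy)\to f_N(\cdot)$ and $yf_N'(\cdot+iy)\to0$ in $L^2_{\rm loc}(\R)$ as $y\to0$. Suppose that $\sup_N\|f_N(z)\|_2$ is locally bounded in $\C_+$, and that
\[
\|f_N'(x+iy)\|_2\lesssim y^{-1}\log^2(2/y)
\]
for $0<y\le1$ and $x$ near a compact interval $I'$. Then, for every $s>0$, the sequence $(f_N)$ is bounded in $L^2(\Pbb;H^{-s}(I'))$ and tight in $H^{-s}(I')$. If its finite-dimensional laws on $\C_+$ converge to those of $f$, then it converges in law in $H^{-s}(I')$ to the boundary value of $f$.
\end{lemma}

\begin{proof}
We may take $s<1$. Put $T_hf=f(\cdot+ih)-ihf'(\cdot+ih)$. Taylor's formula gives
\[
f_N-T_hf_N=-\int_0^hyf_N''(\cdot+iy)\,dy .
\]
Integration by parts against $e_k$ shows that $\|f''\|_{H^{-1}(I')}\le\|f'\|_{L^2(I')}$. By H\"older's inequality, $\|f''\|_{H^{-s}}\le\|f''\|_{L^2}^{1-s}\|f'\|_{L^2}^s$. With Cauchy's estimate for $f_N''$, the norm of $f_N-T_hf_N$ in $L^2(\Pbb;H^{-s}(I'))$ is therefore at most $C\int_0^hy^{s-1}\log^2(2/y)\,dy$ for small $h$. This proves boundedness. Tightness follows because $H^{-s/2}(I')$ embeds compactly in $H^{-s}(I')$.

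The local $L^2$ bound makes $(f_N)$ tight for locally uniform convergence on $\C_+$. Hence convergence of the finite-dimensional laws implies $T_hf_N\Rightarrow T_hf$ for each $h$. The function $f$ inherits the bounds above, so we may let $h\to0$.
\end{proof}

The next lemma adapts the smooth maximum argument of \cite{Cha05} to martingales.

\begin{lemma}\label{lem:max}
Let $M_1,\dots,M_n$ be continuous real square-integrable martingales on $[0,T]$, started at $0$, with brackets $\int c_{jk}\,dt$. Let $\bar c_{jk}=\E c_{jk}$, and assume that
\[
\E\int_0^T\max_{j,k}|c_{jk}-\bar c_{jk}|\,dt\le K,\qquad
\max_{j,k}\Big|\int_0^T\bar c_{jk}\,dt-\frac1\beta\log\frac n{1+|j-k|}\Big|\le K .
\]
Then $\E\big|\max_jM_j(T)-\sqrt{2/\beta}\log n\big|\le C_K\sqrt{\log n}$.
\end{lemma}

\begin{proof}
The matrix $\bar c$ is positive semidefinite. Let $Z^t$ be a centered Gaussian vector with covariance $\int_t^T\bar c$, and put $a=\sqrt{2/\beta}\log n$. A Gaussian vector whose covariance is within $K$ of the displayed logarithm has expected maximum $a+O(\log\log n)$ \cite[Theorem~1.2]{DRZ17}. By Gaussian concentration, $\E|\max_jZ^0_j-a|\lesssim\sqrt{\log n}$.

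Let $\tau=\sqrt{\log n}$ and $F(x)=h(\tau^{-1}\log\sum_je^{\tau x_j})$, where $h(r)=\sqrt{1+(r-a)^2}$. Then $F(x)=|\max_jx_j-a|+O(\tau)$ and $\sum_{j,k}|\partial_j\partial_kF|\le2\tau+1$. It\^o's formula for $F_t(M(t))$, with $F_t(x)=\E F(x+Z^t)$, gives
\[
|\E F(M(T))-\E F(Z^0)|=\frac12\Big|\E\int_0^T\sum_{j,k}(c_{jk}-\bar c_{jk})\,\partial_j\partial_kF_t(M(t))\,dt\Big|\le(2\tau+1)K.\qedhere
\]
\end{proof}

\subsection{The matrix martingale}\label{s:martingale}

Let $W_u$ be a Brownian motion on $\cH$ with covariance $u/\theta$ times the identity, independent of $H$. For $0\le u\le1/(2\Lambda)$ let $Y_u=H+W_u$, and write its density as $e^{-\theta V_u}$. Define
\[
S_u=\nabla V_u(Y_u),\qquad K_u=\nabla^2V_u(Y_u),\qquad A_u=Y_u-uS_u,\qquad\Gamma_u=1-uK_u .
\]
Here $S_u$ and $A_u$ are matrices, while $K_u$ and $\Gamma_u$ are operators on $\cH$. Differentiating the Gaussian convolution gives
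\[
A_u=\E[H\mid Y_u],\qquad S_u=\E[S_0\mid Y_u],\qquad K_u=u^{-1}-\theta u^{-2}\Cov(H\mid Y_u).
\]
The conditional law of $H$ has a potential with Hessian $\theta(u^{-1}+\nabla^2V)$. By the Cram\'er--Rao and Brascamp--Lieb \cite{BL76} inequalities, $\theta\Cov(H\mid Y_u)$ lies between $(u^{-1}+\Lambda)^{-1}$ and $(u^{-1}-\Lambda)^{-1}$. Therefore
\begin{equation}\label{eq:K}
\|K_u\|\le2\Lambda .
\end{equation}
In particular $A_u$ is a $2$-Lipschitz function of $Y_u$. Both satisfy a Poincar\'e inequality with constant $O(1/N)$.

\emph{Time will always run in the direction of decreasing $u$.} We write $dt=-du$, $\cF_u=\sigma(Y_v:v\ge u)$ and $\E_u=\E[\,\cdot\mid\cF_u]$. By time reversal \cite{HP86}, there is a Brownian motion $B$ in this filtration, with the covariance of $W$, such that
\begin{equation}\label{eq:sde}
dY=-\nabla V_u(Y)\,dt+dB,\qquad dA=\Gamma_u\,dB,\qquad A_0=H .
\end{equation}
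The second equation has no drift because $A$ is a martingale. Set
\[
R_u(w)=(A_u-w)^{-1},\qquad g_u(w)=\av{R_u(w)},\qquad m_u(w)=\E g_u(w).
\]

\begin{lemma}\label{lem:ito}
We have $\E e^{\theta\|S_u\|/2}\le e^{CN}$, and $\sup_u\|S_u\|\le C$ w.o.p. Moreover, let $z_u$ be an adapted $C^1$ path in $\C_+$, and put $\dot z=\partial_uz_u$, $R=R_u(z_u)$ and $g=\av R$. Then
\begin{align}
dR&=-R\,(dA)\,R+R\big(g-\dot z+\tfrac\kappa NR+\cE\big)R\,dt,\label{eq:itoR}\\
d\Tr\log(A_u-z_u)&=\Tr(R\,dA)+\tfrac12\Big(N\dot z^2-N(g-\dot z)^2-\kappa\av{R^2}-\Tr R\cE\Big)dt,\label{eq:itolog}
\end{align}
where $\cE$ is a matrix with $\|\cE\|\lesssim u\av{|R|}$.
\end{lemma}

\begin{proof}
For $X\in\cH$ we have $V(H-X)\le V(H)-\Tr S_0X+\Lambda\|X\|_F^2/2$. Translation invariance of Lebesgue measure then gives $\E e^{\theta\Tr S_0X}\le e^{\theta\Lambda\|X\|_F^2/2}$. Take $X=\pm xx^*$, with $x$ in a $\frac14$-net of the unit sphere, to get $\E e^{\theta\|S_0\|/2}\le e^{CN}$. Since $S_u$ is a martingale, the first two claims follow from Jensen's and Doob's inequalities.

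Let $(\mathsf e_\alpha)$ be an orthonormal basis of $\cH$. The It\^o corrections in \eqref{eq:itoR} and \eqref{eq:itolog} are $R\cS[R]R$ and $-\frac12\Tr R\cS[R]$, where
\[
\cS[X]=\theta^{-1}\sum_\alpha\mathsf e_\alpha X\,\Gamma_u^2[\mathsf e_\alpha].
\]
With the identity in place of $\Gamma_u^2$, the matrix $\cS[R]$ would be $g+\kappa R/N$. Let $\cE$ be the difference, and let $Q=\Gamma_u^2-1$, so that $\|Q\|\lesssim u$. For unit vectors $a,x$ we have $\sum_\alpha|a^*\mathsf e_\alpha x|^2\le1$. Hence $|\sum_\alpha a^*\mathsf e_\alpha x\;x^*Q[\mathsf e_\alpha]b|\le\|Q\|$ for all unit vectors $a,b,x$. Expanding $R$ in its eigenvectors gives $\|\cE\|\le\theta^{-1}\|Q\|\Tr|R|$.
\end{proof}

\section{The Local Law}

Our assumptions provide no closed equation for the density of states. In Section~\ref{s:mean} we show that $m_u$ nevertheless solves an approximate Burgers equation, and deduce its regularity. In Section~\ref{s:local} we control $g_u$ almost down to the eigenvalue spacing. Throughout, $\ell(y)=\log^2(2+1/y)$.

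\subsection{Regularity of the mean}\label{s:mean}

\begin{lemma}\label{lem:crude}
Let $y=\Im w\ge N^{-2/5}$. Then w.o.p.
\begin{equation}\label{eq:crude}
|g_u(w)-m_u(w)|\lesssim\frac{\log^2N}{Ny^2},\qquad\av{|R_u(w)|}\lesssim\ell(y)\Big(1+\frac uy\Big),
\end{equation}
simultaneously for all $u$ and all such $w$ in a bounded set. Moreover,
\begin{equation}\label{eq:burgers}
|\partial_um_u(w)+m_u(w)m_u'(w)|\lesssim\ell(y)^2(1+u/y)^3 .
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:conc}. For the second, let $G=(Y_u-w)^{-1}$ and $\bar g=\E\av G$. Integration by parts against $e^{-\theta V_u}$ gives the loop equation
\[
\E\big[\av{S_uG}+\av G^2+\kappa N^{-1}\av{G^2}\big]=0 .
\]
We have $\Var\av G\lesssim N^{-2}y^{-4}\le1$ and $N^{-1}y^{-2}\le1$. Lemma~\ref{lem:ito} and \eqref{eq:elem} thus imply, for $y\le1$,
\[
|\bar g(w)|^2\lesssim1+\E\av{|G|}\lesssim q(y),\qquad q(y)=1+\int_y^1\Im\bar g(\Re w+ix)\frac{dx}x .
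\]
So $-yq'\lesssim\sqrt q$, which yields $q\lesssim\ell(y)$. By \eqref{eq:conc}, $\av{|G|}\lesssim\ell(y)$ w.o.p. Since $\|A_u-Y_u\|\le Cu$ w.o.p., Weyl's inequality gives the second bound in \eqref{eq:crude}. A union bound over a polynomially fine grid makes both bounds simultaneous, because $A$ has a bounded diffusion coefficient.

Finally, take the expected trace of \eqref{eq:itoR} at fixed $w$. The left side of \eqref{eq:burgers} is at most
\[
\|g_u-m_u\|_2\|g_u'-m_u'\|_2+C\,\E\Big[\Big(u\av{|R|}+\frac1{Ny}\Big)\frac{\av{|R|}}y\Big].
\]
The first term is $O(N^{-2}y^{-5})=O(1)$, and the second is controlled by \eqref{eq:crude}.
\end{proof}

The stability argument in the next lemma is modeled on Biane's study of free convolution with a semicircle \cite{Bia97}.

\begin{lemma}\label{lem:reg}
For every $\varepsilon>0$ there are $u_\varepsilon,C_\varepsilon>0$ with the following property. Suppose that $u\le u_\varepsilon$, $y=\Im w\ge\max(\varepsilon u,2N^{-2/5})$ and $\Im m_u(w)\ge\varepsilon$. Let $Z$ solve $\partial_vZ_v=m_v(Z_v)$ with $Z_u=w$. Then
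\begin{equation}\label{eq:reg}
|m_v(Z_v)-m_u(w)|\le C_\varepsilon v\,\ell(v)^2\quad(u\le v\le u_\varepsilon),\qquad|m_u'(w)|\le C_\varepsilon y^{-2/3}.
\end{equation}
\end{lemma}

\begin{proof}
As long as $\Im m_v(Z_v)\ge\varepsilon/2$ we have $\Im Z_v\ge\varepsilon v/2$, and \eqref{eq:burgers} gives $|\frac d{dv}m_v(Z_v)|\lesssim\ell(v)^2$. For small $u_\varepsilon$, the first bound follows by continuity. By Harnack's inequality, the same argument applies with $\varepsilon/3$ to all starting points within distance $y/2$ of $w$.

For the second bound we may assume that $y$ is small. Let $\sigma=\sqrt y$, $v=u+\sigma\asymp\sigma$, $\ell=\ell(\sigma)$ and $f=m_v'(Z_v)$. The functions $m_v(Z_v)-m_u(w)$ and $Z_v-w-\sigma m_u(w)$ are holomorphic in $w$. On the disc of radius $y/2$ they are $O(\sigma\ell^2)$ and $O(\sigma^2\ell^2)$. Cauchy's estimate gives
\[
f\,\partial_wZ_v=m_u'(w)+O(\sigma\ell^2/y),\qquad\partial_wZ_v=1+\sigma m_u'(w)+O(\sigma^2\ell^2/y).
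\]
With $R=R_v(Z_v)$ we have
\[
\sigma|f|\le\sigma\E\av{|R|^2}=\frac{\sigma\Im m_v(Z_v)}{\Im Z_v}\le1+O(\sigma\ell^2).
\]
Together these show that $|(1-\sigma f)\,m_u'(w)|\lesssim\ell^2/\sigma$.

It remains to bound $1-\sigma f$ from below. By H\"older's inequality and \eqref{eq:crude},
\[
\E\av{(\Im R)^2}=(\Im Z_v)^2\,\E\av{|R|^4}\ge\frac{(\Im Z_v)^2(\E\av{|R|^2})^3}{(\E\av{|R|})^2}\gtrsim\frac1{\sigma\ell^2}.
\]
Since $\Re (R^2)=|R|^2-2(\Im R)^2$, we get $\Re(1-\sigma f)\ge c\ell^{-2}-C\sigma\ell^2\gtrsim\ell^{-2}$. Hence $|m_u'(w)|\lesssim\ell^4/\sigma\lesssim y^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Let $m$ be the Stieltjes transform of $\nu$. Then $m_0\to m$ locally uniformly in $\C_+$, so $|m'|\le C_\varepsilon y^{-2/3}$ wherever $\Im m>\varepsilon$. Thus $\max(\Im m,\varepsilon)$ is bounded and $\frac13$-H\"older on the strip $0<y\le1$. Letting $\varepsilon\to0$ shows that $\Im m$ is bounded and uniformly continuous there. Its boundary value is $\pi\rho$.
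\end{proof}

Fix a compact interval $J$ in the bulk that contains $I$ in its interior. Choose $\varepsilon>0$ such that $\Im m\ge6\varepsilon$ at heights in $[0,2]$ over a neighborhood of $J$. The function $m$ is H\"older continuous in this region. Estimates stated over $J$ hold equally over a slightly larger interval, and we use this without comment. Set
\[
u_0=N^{-1/3},\qquad\varphi=(\log N)^{3/5},\qquad y_0=\frac{(\log N)^{2/3}}N,\qquad\eta_*=\frac{\log^2N}N .
\]
Since $\E\|A_{u_0}-H\|_{\hs}^2\lesssim u_0$, we have $m_{u_0}\to m$ locally uniformly in $\C_+$. Integrating the derivative bound \eqref{eq:reg} downward from a small fixed height shows that $m_{u_0}=m+o(1)$ uniformly over $J$, at all heights in $[\varepsilon u_0/2,2]$.

For $u\le u_0$, let $\cD_u=\{w:\Re w\in J,\ \varepsilon u\le\Im w\le1\}$. If $w\in\cD_u$, the map $\mu\mapsto m_{u_0}(w+(u_0-u)\mu)$ sends the disc $|\mu-m(w)|\le\varepsilon$ into itself, with Lipschitz constant $O(u_0^{1/3})$. Call its fixed point $\fm_u(w)$. Then
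\begin{equation}\label{eq:fm}
\fm_u(w)=m(w)+o(1),\qquad|\fm_u'(w)|\lesssim(\Im w+u_0)^{-2/3}.
\end{equation}
By uniqueness, $\fm_v$ is constant along the line $w+(v-u)\fm_u(w)$, $u\le v\le u_0$.

\subsection{Small scales}\label{s:local}

A \emph{characteristic} is a solution of the random equation $\partial_v\zeta_v=g_v(\zeta_v)$. Its imaginary part increases with $v$.

\begin{lemma}\label{lem:char}
Let $v_0\le u_0$, $r\ge1$, $E\in\R$ and $N^{-1}\log N\le h\lesssim1$. Outside an event of probability $C(Nh)^9e^{-cr^2}$ the following holds. Let $\zeta$ be any characteristic on an interval $[u,v_0]$ with $|\zeta_{v_0}-E|\le h$, $\Im\zeta_u\ge1/N$ and $\Im g_v(\zeta_v)\lesssim1$. Then
\[
|g_u(\zeta_u)-g_{v_0}(\zeta_{v_0})|\lesssim\frac r{N\Im\zeta_u}+\int_u^{v_0}v\,\av{|R_v(\zeta_v)|}\av{|R_v(\zeta_v)|^2}\,dv .
\]
\end{lemma}

\begin{proof}
First fix a deterministic starting point $\zeta_{v_0}$. The characteristic is then adapted, and we stop it when it descends to height $y$. In the normalized trace of \eqref{eq:itoR}, the term $g-\dot z$ vanishes. We use $d\Im\zeta=-\Im g\,dt$ to integrate the other terms. The martingale has bracket at most
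\[
\frac C{N^2}\int\frac{\Im g}{(\Im\zeta)^3}\,dt\lesssim\frac1{(Ny)^2},
\]
so it stays below $r/(Ny)$ with probability $1-Ce^{-cr^2}$. The term containing $\kappa$ contributes $O(1/(Ny))$. The term containing $\cE$ gives the stated integral. Take a union bound over dyadic $y\in[1/(4N),2h]$ and over a net of starting points with mesh $N^{-1}(Nh)^{-3}$.

Now compare a general characteristic $\zeta$ with the one, $\tilde\zeta$, started from the nearest net point. We have
\[
|g_v(\zeta)-g_v(\tilde\zeta)|\le\frac{|\zeta-\tilde\zeta|}2\Big(\frac{\Im g_v(\zeta)}{\Im\zeta}+\frac{\Im g_v(\tilde\zeta)}{\Im\tilde\zeta}\Big).
\]
It follows that $|\zeta-\tilde\zeta|(\Im\zeta\Im\tilde\zeta)^{1/2}$ does not increase as $v$ decreases. Hence $|\zeta-\tilde\zeta|=o(1/N)$ on $[u,v_0]$. The two integrands are then comparable, and the two values of $g_v$ differ by $O(1/(N\Im\zeta_v))$.
\end{proof}

\begin{proposition}\label{prop:local}
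With overwhelming probability, for all $u\le u_0$ and all $w\in\cD_u$ with $\Im w\ge y_0$,
\begin{equation}\label{eq:local}
|g_u(w)-\fm_u(w)|\lesssim N^{-1/3}\log^2N+\frac\varphi{N\Im w},\qquad\av{|R_u(w)|}\lesssim\log\frac2{\Im w}.
\end{equation}
Moreover, for $E\in J$ and $(\log\log N)^2/N\le y\le\eta_*$,
\begin{equation}\label{eq:fine}
\|g_0(E+iy)-\fm_0(E+iy)\|_4\lesssim\frac{\log\log N}{Ny}.
\end{equation}
\end{proposition}

\begin{proof}
We work on the event where \eqref{eq:crude} holds, and where Lemma~\ref{lem:char} holds with $v_0=u_0$, $r=\varphi$ and $h\asymp1$. Fix $(u,w)$ and write $\mu=\fm_u(w)$ and $w_v=w+(v-u)\mu$. Then $\Im w_v\ge\varepsilon v$ and $\Im w_v\asymp\Im w+v$. For $u'\in[u,u_0]$, let $\zeta$ be the characteristic on $[u',u_0]$ with $\zeta_{u'}=w_{u'}$. Call $u'$ good if $|\zeta_v-w_v|\le\varepsilon v/2$ on this interval.

If $u'$ is good, then $g_{u_0}(\zeta_{u_0})=\mu+o(1)$. As long as $|g_v(\zeta_v)-\mu|\le1$, we have $\av{|R|}\av{|R|^2}\le\av{|R|^2}^{3/2}\lesssim v^{-3/2}$. Lemma~\ref{lem:char} and continuity in $v$ therefore give
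\begin{equation}\label{eq:pass1}
|g_v(\zeta_v)-g_{u_0}(\zeta_{u_0})|\lesssim\frac r{N\Im w_v}+\sqrt{u_0}=o(1),\qquad u'\le v\le u_0 .
\end{equation}
Integrating, we obtain the stronger bound $|\zeta_v-w_v|=o(v)$. So the set of good positive $u'$ is relatively open and closed, and it contains $u_0$. Hence $u$ is good, by continuity if $u=0$. In particular $g_u(w)=\mu+o(1)$ is bounded. The second bound in \eqref{eq:local} now follows from \eqref{eq:elem}.

With this bound, the term $\sqrt{u_0}$ in \eqref{eq:pass1} improves to $u_0\log N$. Take $u'=u$ and let $\Delta=|g_{u_0}(\zeta_{u_0})-\mu|$. Integrating the improved estimate gives
\[
|\zeta_{u_0}-w_{u_0}|\lesssim u_0\Delta+\varphi N^{-1}\log N+u_0^2\log N .
\]
On the other hand $\mu=m_{u_0}(w_{u_0})$, so \eqref{eq:crude} and \eqref{eq:reg} give $\Delta\lesssim N^{-1/3}\log^2N+u_0^{-2/3}|\zeta_{u_0}-w_{u_0}|$. Hence $\Delta\lesssim N^{-1/3}\log^2N$, and \eqref{eq:local} follows.

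For \eqref{eq:fine}, repeat the argument leading to \eqref{eq:pass1} with $u=0$ and $w=E+iy$. This time start from $v_0=N^{-1}\log^4N$ instead of $u_0$, and take $h\asymp v_0$ and $r=\log\log N$. By \eqref{eq:local} and \eqref{eq:fm}, we have $g_{v_0}=\mu+O(\log^{-3}N)$ within distance $\varepsilon v_0/2$ of $w_{v_0}$. We obtain $|g_0(w)-\mu|\lesssim r/(Ny)$ outside an event of probability $(\log N)^{-100}$. On that event we use \eqref{eq:elem} and \eqref{eq:local}, which give $|g_0(w)|\lesssim\eta_*/y\le\log^2N$ w.o.p. On the remaining event we use $|g_0(w)|\le N$.
\end{proof}

\section{Covariance Calculations}

In Section~\ref{s:rep} we represent $\Psi_N$ as a stochastic integral. In Section~\ref{s:bracket} we compute its bracket.

\subsection{The martingale representation}\label{s:rep}

Fix an interval $J_0$ with $I\Subset J_0\Subset J$, and a small constant $u_1>0$. Let
\[
\cD=\{z:\Re z\in J_0,\ \eta_*\le\Im z\le u_1\},\qquad\fm=\fm_0 .
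\]
To each $z\in\cD$ we attach a deterministic $C^1$ path:
\[
z_u=z+u\,\fm(z)\quad(0\le u\le u_0),\qquad\dot z_u=m_u(z_u)\quad(u_0\le u\le u_1).
\]
By \eqref{eq:fm}, $\fm$ is $\frac13$-H\"older and $\Im\fm\ge5\varepsilon$. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:path}
\dot z_u=\fm(z)+O(u^{2/3}),\qquad z_u=z+u\,\fm(z)+O(u^{5/3}),\qquad y_u:=\Im z_u\asymp\Im z+u .
\end{equation}
Use Proposition~\ref{prop:local} for $u\le u_0$, and Lemmas~\ref{lem:crude} and~\ref{lem:reg} for $u\ge u_0$. They provide an event $\Omega$ of overwhelming probability on which, for all $z\in\cD$ and $u\le u_1$,
\begin{equation}\label{eq:good}
\begin{gathered}
|g_u(z_u)-\dot z_u|\lesssim N^{-1/3}\log^2N+\frac\varphi{Ny_u},\qquad\av{|R_u(z_u)|}\lesssim\ell(y_u),\qquad\|R_u(z_u)\|_{\hs}\lesssim y_u^{-1/2},\\
|g_u'(w)|\lesssim y_u^{-3/4}+\frac\varphi{Ny_u^2}\qquad\text{for }|w-z_u|\le y_u/4 .
\end{gathered}
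\end{equation}
The last bound comes from Cauchy's estimate.

\begin{proposition}\label{prop:rep}
For $z\in\cD$ we have
\begin{equation}\label{eq:rep}
\Psi_N(z)=\cM(z)+X(z)+O\Big(N^{-1/10}+\frac{\eta_*}{\Im z}\Big),\qquad\cM(z)=\int_{u\le u_1}\Tr\big(U_u(z)\,dB\big),
\end{equation}
where $X(z)$ is centered and $\cF_{u_1}$-measurable, and $U$ is adapted with
\begin{equation}\label{eq:UR}
\|U_u(z)-R_u(z_u)\|_{\hs}\lesssim u^{1/24}.
\end{equation}
If $z,w\in\cD$ and $b=\max(|z-w|^{1/2},N^{-3/5})$, then for every fixed $p\ge2$,
\begin{equation}\label{eq:holder}
\sup_{b\le u\le u_1}\|U_u(z)-U_u(w)\|_{\hs}\lesssim b^{1/24},\qquad\|X(z)\|_p\lesssim1,\qquad\|X(z)-X(w)\|_p\lesssim b^{1/24}.
\end{equation}
The bounds on $U$ and on the error in \eqref{eq:rep} hold w.o.p.\ and in every $L^p$.
\end{proposition}

\begin{proof}
The drifts and integrands below are deterministically bounded by $N^C$, so bounds that hold w.o.p.\ also hold in $L^p$. They survive conditional expectation as well. Indeed, if $\Omega'$ holds w.o.p., Doob's inequality shows that $\sup_u\Pbb(\Omega'^c\mid\cF_u)\le N^{-D}$ w.o.p.\ for each $D$. We split time at $a=N^{-3/5}$ and abbreviate $R_u=R_u(z_u)$.

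\emph{Times $u\le a$.} Here we integrate \eqref{eq:itolog} directly and set $U_u=\Gamma_uR_u$. Then \eqref{eq:UR} follows from \eqref{eq:K} and \eqref{eq:good}. The drift $N\dot z^2/2$ is deterministic. On $\Omega$, the rest of the drift contributes at most a constant times
\[
\int_0^a\Big(N^{1/3}\log^4N+\frac{\varphi^2}{Ny_u^2}+y_u^{-3/4}+Nu\log^4N\Big)du\lesssim N^{-1/10}+\frac{\eta_*}{\Im z}.
\]
Up to this error and a deterministic constant, $\Phi(z)$ thus equals
\[
F+\int_{u\le a}\Tr(U_u\,dB),\qquad F=\Tr\log(A_a-z_a).
\]

\emph{Times $u\ge a$.} The variable $F$ is a smooth Lipschitz function of $Y_a$, with gradient $\Gamma_aR_a$. For $v\le u$, let $\cJ_{u,v}$ be the derivative of $Y_v$ with respect to $Y_u$ in the flow \eqref{eq:sde}. As $v$ decreases it solves $d\cJ=-K_v\cJ\,dt$, so $\|\cJ_{u,v}\|\le C$. The gradient of $\E_uF$, viewed as a function of $Y_u$, is
\[
U_u=\E_u\big[\cJ_{u,a}^\top\Gamma_aR_a\big].
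\]
The Clark--Ocone formula gives
\[
F-\E F=X(z)+\int_{a\le u\le u_1}\Tr(U_u\,dB),\qquad X(z)=\E_{u_1}F-\E F .
\]
After centering, this proves \eqref{eq:rep}.

To identify $U_u$, apply the product rule and \eqref{eq:itoR} to $\cJ_{u,v}^\top R_v$. The martingale part has conditional mean zero, so
\[
U_u-R_u=\E_u\Big[\int_a^u\cJ_{u,v}^\top\Big(R_v\big(g_v-\dot z_v+\tfrac\kappa NR_v+\cE\big)R_v-K_vR_v\Big)dv-a\,\cJ_{u,a}^\top K_aR_a\Big].
\]
On $\Omega$ we have $\|R_vQR_v\|_{\hs}\lesssim\|Q\|\,v^{-3/2}$ for every matrix $Q$. By \eqref{eq:good}, the $\hs$-norm of the expression in square brackets is then at most a constant times
\[
\int_a^u\Big[\Big(N^{-1/3}\log^2N+\frac\varphi{Nv}+v\ell(v)\Big)v^{-3/2}+v^{-1/2}\Big]dv+\sqrt a\ \lesssim\ N^{-1/40}+u^{1/3}.
\]
Since $u\ge N^{-3/5}$, this proves \eqref{eq:UR}.

\emph{Dependence on $z$.} The bound on $\|X(z)\|_p$ follows from \eqref{eq:conc}, since $\|U_{u_1}\|_{\hs}\lesssim1$. For the other two bounds in \eqref{eq:holder} we may assume $b\le u_1$. By \eqref{eq:path} and the H\"older continuity of $\fm$, we have $|z_b-w_b|\lesssim b^{5/3}$. The resolvent identity and \eqref{eq:UR} then give $\|U_b(z)-U_b(w)\|_{\hs}\lesssim b^{1/24}$. This bound passes to all $u\ge b$ because $U_u=\E_u[\cJ_{u,b}^\top U_b]$. Applying \eqref{eq:conc} at time $u_1$ gives the bound on $X(z)-X(w)$.
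\end{proof}

\subsection{The bracket}\label{s:bracket}

Since $B$ has covariance $\theta^{-1}dt$, the brackets of $\cM(z)$ with $\overline{\cM(w)}$ and with $\cM(w)$ have densities $\frac2\beta\av{U_u(z)U_u(w)^*}$ and $\frac2\beta\av{U_u(z)U_u(w)}$.

\begin{proposition}\label{prop:bracket}
Let $z,w\in\cD$, $\eta=\min(\Im z,\Im w)$ and $\delta_u=u^{-3/4}+\eta_*(\eta+u)^{-2}$. With overwhelming probability, for all $u\le u_1$,
\begin{equation}\label{eq:bracket}
\begin{aligned}
\av{U_u(z)U_u(w)^*}&=\partial_u\log\big(z-\bar w+2iu\Im\fm(z)\big)+O(\delta_u),\\
\av{U_u(z)U_u(w)}&=O(\delta_u).
\end{aligned}
\end{equation}
Consequently
\begin{equation}\label{eq:cov}
\E\,\cM(z)\overline{\cM(w)}=-\frac2\beta\log|z-\bar w|+O(1),\qquad\E\,\cM(z)\cM(w)=O(1),
\end{equation}
and the total brackets satisfy the same estimates w.o.p.
\end{proposition}

\begin{proof}
By \eqref{eq:UR} and \eqref{eq:good}, replacing $U$ by $R$ costs $O(u^{-1/2})$. Let $D=|z-\bar w|+u$, so that $|z_u-\bar w_u|\asymp D$. By \eqref{eq:path} and \eqref{eq:good}, both $g_u(z_u)$ and $g_u(w_u)$ equal
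\[
\fm(z)+O\Big(D^{1/4}+\frac{\eta_*}{\eta+u}\Big).
\]
Also $z_u-\bar w_u=z-\bar w+2iu\Im\fm(z)+O(uD^{1/3})$. Inserting these estimates in
\[
\av{R_u(z_u)R_u(w_u)^*}=\frac{g_u(z_u)-\overline{g_u(w_u)}}{z_u-\bar w_u}
\]
proves the first line of \eqref{eq:bracket}.

For the second line we must bound $(g_u(z_u)-g_u(w_u))/(z_u-w_u)$. If $|z_u-w_u|\le\Im z_u/4$, use the bound on $g_u'$ in \eqref{eq:good}. Otherwise $|z_u-w_u|\gtrsim D$, and the leading terms in the numerator cancel. Finally, $\int_0^{u_1}\delta_u\,du\lesssim1$, which gives \eqref{eq:cov}.
\end{proof}

\section{The Log-Determinant and Counting Fields}

We first pass from height $\eta_*$ to the real axis, and then prove the three theorems.

\subsection{Preliminary estimates}

Let $z=E+iy$, and let $x$ be real with $|x-E|\le y$. Then
\begin{equation}\label{eq:axis}
\Phi(x)=\Phi(z)-\sum_j\log_+\frac y{|\lambda_j-x|}+O\big(Ny\,|g_0(z)|\big).
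\end{equation}
Indeed, $\Phi(x)-\Phi(z)=\sum_j\log(1+h_j)$ with $h_j=(z-x)/(\lambda_j-z)$. Each term equals $h_j-\log_+(y/|\lambda_j-x|)+O(|h_j|^2)$. It remains to note that $\sum_jh_j=(z-x)Ng_0(z)$ and $\sum_j|h_j|^2\le2Ny\Im g_0(z)$.

\begin{lemma}\label{lem:micro}
The density of $\nu_N$ is $O((\log\log N)^2)$ on $J$. Uniformly in $E\in J_0$,
\[
\|\Psi_N(E)-\Psi_N(E+i\eta_*)\|_2\lesssim(\log\log N)^4 .
\]
\end{lemma}

\begin{proof}
Put $\omega=(\log\log N)^2$ and $y=\omega/N$. For $E\in J$, let $n$ be the number of eigenvalues within $2y$ of $E$. By \eqref{eq:fine}, $\|n\|_4\lesssim\omega$. Integration by parts in the direction of the identity matrix gives
\begin{equation}\label{eq:shift}
\E\Tr f'(H)=\theta\,\E\big[\Tr S_0\,\Tr f(H)\big],\qquad\E(\Tr S_0)^2\le\Lambda N/\theta .
\end{equation}
Let $\phi\ge0$ be continuous and supported in $[E-y,E+y]$. Take $f(x)=\chi(x)\int_{-\infty}^x\phi$, where $\chi$ decreases from $1$ to $0$ on $[E+y,E+2y]$ and $|\chi'|\le2/y$. Then
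\[
\E\Tr\phi(H)\le\|\phi\|_{L^1}\,\E\big[(2/y+\theta|\Tr S_0|)\,n\big]\lesssim N\omega\|\phi\|_{L^1}.
\]
This is the density bound.

Let $\Sigma_k=\sum_j\log_+^k(y/|\lambda_j-E|)$. The density bound gives $\E\Sigma_4\lesssim\omega^2$. By H\"older's inequality, $\E\Sigma_1^2\le(\E n^3)^{1/2}(\E\Sigma_4)^{1/2}\lesssim\omega^{5/2}$. Hence \eqref{eq:axis} and \eqref{eq:fine} give $\|\Phi(E)-\Phi(E+iy)\|_2\lesssim\omega^2$. Between the heights $y$ and $\eta_*$ we integrate $\Psi_N'=-N(g_0-m_0)$. By \eqref{eq:fine}, this contributes $O(\omega)$ in $L^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{s:clt}

By Lemma~\ref{lem:micro} and Proposition~\ref{prop:rep},
\[
\|L_N(E)-i\pi\fn_N(E)-\cM(E+i\eta_*)\|_2\lesssim(\log\log N)^4 .
\]
Consider $\cM$ at the points $E+i\eta_*$ and $E'+i\eta_*$. By Proposition~\ref{prop:bracket}, the total bracket of the two real parts, and that of the two imaginary parts, equal $-\beta^{-1}\log(|E-E'|+\eta_*)+O(1)$. The mixed brackets are $O(1)$. These estimates hold both w.o.p.\ and in expectation.

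Replacing $\eta_*$ by $1/N$ in the logarithm costs $O(\log\log N)$. Since $\|\cM(E+i\eta_*)\|_2\lesssim\sqrt{\log N}$, the covariance formula follows from the Cauchy--Schwarz inequality. After division by $\log N$, all brackets converge in probability to constants. The central limit theorem for continuous martingales gives the stated convergence. \qed

\subsection{Proof of Theorem~\ref{thm:max}}\label{s:max}

Let $E_1<\dots<E_n$ be a maximal grid of spacing $\eta_*$ such that $[E_j,E_j+\eta_*]\subset I$ for all $j$. Then $\log n=\log N+O(\log\log N)$. Fix a complex number $\alpha$ of modulus one. By Proposition~\ref{prop:bracket}, the martingales $\Re(\alpha\cM(E_j+i\eta_*))$ satisfy the hypotheses of Lemma~\ref{lem:max} with $K=O(1)$.

On this grid, \eqref{eq:holder} gives $\|X(E_j+i\eta_*)-X(E_k+i\eta_*)\|_p\le C_p|E_j-E_k|^{1/48}$ for every $p$. Kolmogorov's chaining argument yields $\E\max_j|X(E_j+i\eta_*)|\lesssim1$. By \eqref{eq:rep},
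\begin{equation}\label{eq:gridmax}
\E\Big|\max_j\Re\big(\alpha\Psi_N(E_j+i\eta_*)\big)-\sqrt{2/\beta}\log N\Big|\lesssim\sqrt{\log N}.
\end{equation}

The remaining comparisons hold w.o.p., with errors $o((\log N)^{3/4})$. By \eqref{eq:local}, we have $|\Psi_N'(x+iy)|\lesssim\varphi/y$ for $x\in J$ and $y_0\le y\le\eta_*$. So for every $E\in I$, the value $\Psi_N(E+iy_0)$ is within $O(\varphi\log\log N)$ of $\Psi_N(E_j+i\eta_*)$, where $E_j$ is a nearest grid point. Now apply \eqref{eq:axis} with $y=y_0$, and subtract its expectation. By Lemma~\ref{lem:micro}, the sum in \eqref{eq:axis} has expectation $O(Ny_0(\log\log N)^2)$. Thus, for $|x-E|\le y_0$,
\[
\Psi_N(x)=\Psi_N(E+iy_0)-\sum_j\log_+\frac{y_0}{|\lambda_j-x|}+o\big((\log N)^{3/4}\big).
\]
The sum is real, so \eqref{eq:gridmax} with $\alpha=\pm i$ proves both claims about $\fn_N$. It is nonnegative, so $\alpha=1$ gives the upper bound for $L_N$. Its average over $x\in[E,E+y_0]$ is $O(Ny_0)$ by \eqref{eq:local}. Taking $E$ to be the maximizing grid point gives the lower bound for $L_N$.

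For the last assertion, let $F_N(E)=N\nu_N((-\infty,E])=-\pi^{-1}\E\Im\Phi(E)$. By \eqref{eq:axis}, \eqref{eq:local} and \eqref{eq:fm},
\[
F_N(E')-F_N(E)=N\int_E^{E'}(\rho+o(1))+O(Ny_0),\qquad E,E'\in J .
\]
With probability tending to one, $|\fn_N|\lesssim\log N$ on a neighborhood of $I$. Then $|\lambda_k-\gamma_k|\lesssim N^{-1}\log N$ whenever $\gamma_k\in I$, and
\[
\fn_N(\lambda_k)=F_N(\gamma_k)-F_N(\lambda_k)=N\rho(\gamma_k)(\gamma_k-\lambda_k)+o(\log N).
\]
The function $\fn_N$ is monotone between eigenvalues and has jumps of size one. Up to an error of one, $\max_{\gamma_k\in I}|\fn_N(\lambda_k)|$ therefore lies between the suprema of $|\fn_N|$ over a slightly smaller and a slightly larger interval. The first part of the theorem applies to both intervals. \qed

\subsection{Proof of Theorem~\ref{thm:sob}}\label{s:sob}

For $z,w\in\cD$ with $|z-w|\le\Im z/2$, Propositions~\ref{prop:rep} and~\ref{prop:bracket} give $\|\Psi_N(z)-\Psi_N(w)\|_2\lesssim1$. By Cauchy's estimate, and by \eqref{eq:conc} at heights of order one, we get the first of the following bounds for $x$ near $I$:
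\begin{equation}\label{eq:deriv}
\|\Psi_N'(x+iy)\|_2\lesssim\begin{cases}y^{-1},&2\eta_*\le y\le1,\\ y^{-1}\log^2N,&0<y\le2\eta_* .\end{cases}
\end{equation}
The second follows by integrating $|\Phi''(x+iy)|\le2N\eta_*y^{-2}\Im g_0(x+2i\eta_*)$ downward from height $2\eta_*$.

(a) By \eqref{eq:conc} and \eqref{eq:deriv}, Lemma~\ref{lem:sob} applies to $f_N=\Psi_N$. This proves everything except the claim about covariances. For fixed $z$ and $w$, the error in \eqref{eq:rep} tends to zero, $X$ is orthogonal to $\cM$, and all moments of $\Psi_N(z)$ are bounded. So every subsequential limit satisfies \eqref{eq:cov}, uniformly as $z$ and $w$ approach the real axis. Test against two functions $\phi,\psi\in C_c^\infty(I)$ and let the heights tend to zero. The covariance form then differs from that of $-\beta^{-1}\log|E-E'|$ by $O(\|\phi\|_{L^1}\|\psi\|_{L^1})$, that is, by a bounded kernel.

(b) Let $f_N(\xi)=\Psi_N(E_N+\eta_N\xi)-\Psi_N(E_N+i\eta_N)$. If $\eta_Ny\le2\eta_*$, then $\log N\lesssim\log(2/y)$. Hence \eqref{eq:deriv} verifies the hypotheses of Lemma~\ref{lem:sob}, and it remains to find the finite-dimensional limits.

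Fix finitely many points $\xi\in\C_+$, and let $b=C\max(\sqrt{\eta_N},N^{-3/5})$ with $C$ large. The error in \eqref{eq:rep} tends to zero. By \eqref{eq:holder}, so do the contributions to $f_N(\xi)$ of $X$ and of the times $u\ge b$. For the other times, integrate \eqref{eq:bracket} over $[0,b]$, with $z=E_N+\eta_N\xi$ and $w=E_N+\eta_N\xi'$. We have $\int_0^b\delta_u\,du\to0$ and $b/\eta_N\to\infty$. Therefore, w.o.p.,
\[
\int_0^b\av{U_u(z)U_u(w)^*}\,du=\log\frac{2\pi ib\,\rho(E_N)}{\eta_N}-\log(\xi-\bar\xi')+o(1),\qquad\int_0^b\av{U_u(z)U_u(w)}\,du=o(1).
\]
The first logarithm cancels when we subtract the values at $\xi=i$ and $\xi'=i$. The brackets thus converge to \eqref{eq:limit}, and the martingale central limit theorem completes the proof. \qed

\section{Multi-Matrix Models}

A polynomial potential need not have a bounded Hessian. We reduce to Assumption~\ref{ass} by changing it on a set of exponentially small probability.

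\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Let $\mu$ be the law of $\mathbf X=(X_1,\dots,X_d)$, and let $\cK_M=\{\max_j\|X_j\|\le M\}$. By \cite[Lemma~2.2]{GM07}, there are $\alpha,M_0>0$ such that $\mu(\cK_M^c)\le e^{-\alpha MN}$ for all $M\ge M_0$. In particular $(\nu_N)$ is tight. Fix $M\ge M_0+2$.

The function $f=\Tr P-\frac c2\|\mathbf X\|_F^2$ is convex. On $\cK_{2M}$, its Hessian and the operator norms of the components of its gradient are bounded independently of $N$. Let $\mathbf X,\mathbf X'\in\cK_M$ and $\Delta=\nabla f(\mathbf X)-\nabla f(\mathbf X')$. Let $D\ge0$ be the difference between $f$ and its tangent plane at $\mathbf X'$. For a large constant $\Lambda'$, the point $\mathbf X-\Delta/\Lambda'$ lies in $\cK_{2M}$, and
\[
0\le D(\mathbf X-\Delta/\Lambda')\le D(\mathbf X)-\frac{\|\Delta\|_F^2}{2\Lambda'} .
\]
By \cite[Theorem~2.4]{ALM18}, the inequality $D(\mathbf X)\ge\|\Delta\|_F^2/(2\Lambda')$ for all such pairs implies that $f|_{\cK_M}$ has a convex extension to the whole space with $\Lambda'$-Lipschitz gradient. Mollify this extension, changing it by at most $e^{-N}$, and add back $\frac c2\|\mathbf X\|_F^2$. The resulting potential has Hessian between $c$ and $c+\Lambda'$. Let $\tilde\mu$ be its Gibbs measure.

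The measure $\tilde\mu$ satisfies a Poincar\'e inequality with constant $1/(cN)$. The potential of its first marginal is convex by Pr\'ekopa's theorem. The Hessian of that potential is a conditional mean of a block of the full Hessian, minus a nonnegative covariance term, so it is at most $c+\Lambda'$. The marginal therefore satisfies Assumption~\ref{ass}(i) and (ii).

On $\cK_M$, the densities of $\mu$ and $\tilde\mu$ are proportional up to a factor $1+O(Ne^{-N})$. Apply the Poincar\'e inequality to a $1$-Lipschitz function that equals $1$ on $\cK_{M-1}$ and $0$ off $\cK_M$. This gives
\[
\tilde\mu(\cK_{M-1})\,\tilde\mu(\cK_M^c)\lesssim\tilde\mu(\cK_M\setminus\cK_{M-1})\lesssim e^{-\alpha N}\tilde\mu(\cK_{M-1}).
\]
Hence $\mu$ and $\tilde\mu$ are exponentially close in total variation. Under either law, the first identity in \eqref{eq:shift}, with $S_0$ the gradient of the potential in $X_1$, bounds the density of $\nu_N$ by $N^C$. So $\|\Phi(z)\|_4\le N^C$ for $z$ in bounded subsets of $\overline{\C_+}$. The centerings and second moments in our theorems therefore agree under the two laws up to exponentially small errors, and the conclusions transfer from $\tilde\mu$ to $\mu$.

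For small perturbations of the Gaussian potential, \cite[Theorem~1.3]{GM07} states that traces of polynomials, centered by $N$ times their normalized limits, converge jointly to Gaussian variables. In particular $\nu_N$ converges. Approximate $\log(\cdot-z)$ by polynomials in $C^1([-M,M])$. The Poincar\'e inequality and the bound on $\mu(\cK_M^c)$ then show that $\Psi_N$ has Gaussian finite-dimensional limits on $\C_+$. Theorem~\ref{thm:sob}(a) finishes the proof.
\end{proof}

\end{document}
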